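\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\N}{{\mathbb N}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\ind}{{\mathbf 1}}
\newcommand{\bx}{{\mathbf x}}
\DeclareMathOperator{\cov}{cov}

\title{A proof without coupling of absolute regularity\\ for non-stationary log-linear count processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the log-linear count processes of Leucht and Neumann are absolutely regular
with exponentially decaying coefficients, under their assumptions and with their rate.
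The coupling constructions of earlier proofs are replaced by one backward recursion for the Lipschitz
constant of a conditional probability. We also show that the explicit bound in the original statement is
false because one exponent is too large by one. The bound proved here corrects this exponent,
and its constant cannot be lowered.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Motivation and description of the model}
\label{S1}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Counts with a strong trend often fluctuate in proportion to their level.
To describe such data, \citet{LN25} use conditional distributions obtained by rounding a scale family.
Fix a random variable $Y\geq 0$ with density~$p$, and write $P_\sigma$ for the law of $\lfloor\sigma Y\rfloor$.
Starting from a random $\sigma_0>0$, the counts $X_t$ and the scales $\sigma_t$ evolve for $t\in\N_0$ according to
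\begin{subequations}
\label{model}
\begin{gather}
X_t\mid \sigma_0,X_0,C_0,\ldots,X_{t-1},C_{t-1} \,\sim\, P_{\sigma_t}, \label{model.a}\\
\ln(\sigma_{t+1}) \,=\, \ln f(\sigma_t,X_t) \,+\, C_t. \label{model.b}
\end{gather}
\end{subequations}
Here $f$ is a positive function, and the covariate $C_t$ is independent of
\[
\G_t \,=\, \sigma(\sigma_0,X_0,C_0,\ldots,X_{t-1},C_{t-1},X_t).
\]
The means of the covariates are unrestricted, so the process may be explosive.
The choice $f(\sigma,x)=\sigma^a(x+1)^b$ gives the log-linear recursion of \citet{FT11}.

The main result of \citet[Theorem~2.1]{LN25} says that $(X_t)_{t\in\N_0}$ is absolutely regular at a geometric
rate if $f$ is contractive on the logarithmic scale.\footnote{Statements and numbers are quoted from the arXiv
version of that paper. There \eqref{model.a} is displayed for $t\geq1$, and it is used for $t=0$ as well in the proof of Lemma~4.1.}
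Results of this type are usually proved by coupling; see \citet{Neu11} and \citet{DN19} for stationary
processes, and \citet{DLN22} and \citet{DNT23} for non-stationary ones.
The general scheme in \citet[Section~2]{DLN22} has three phases. Two versions of the process first run
independently, then their states are driven together, and finally their counts are kept equal by repeated
maximal coupling. \citet{LN25} carry out the last two phases with a coupling which is both maximal and
order-preserving, and they sum over the first time at which the counts disagree.

We estimate the conditional probability of a future event directly. As a function of the logarithm of the
current state it is Lipschitz, and its Lipschitz constant obeys a scalar recursion backwards in time.
This recursion replaces the second and third phases, so no coupling has to be constructed.
The device itself is classical. It goes back to the inequality of \citet{DF37} for chains with complete connections,
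and contraction of Lipschitz constants is the familiar dual form of a contractive coupling; see e.g.~\citet{Oll09}.
From \citet{LN25} we retain the recursion for the spread of $\ln(\sigma_t)$ and the statements of three
inequalities for the family $(P_\sigma)_{\sigma>0}$. All of these are proved below. In particular, the contraction
inequality, obtained there by differentiating a series term by term, follows from a single substitution.

Section~\ref{S2} contains the theorem. In Section~\ref{S3} we explain why its bound has to differ from the
original one in one exponent, and state that it is sharp. The theorem is proved in Section~\ref{S4} and its
sharpness in Section~\ref{S5}. The three inequalities are verified in Section~\ref{S6}.
Sections~\ref{S3} and~\ref{S5} are not needed for the proof of the theorem.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Absolute regularity of the counts}
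\label{S2}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

For $k\in\N_0$ and $n\in\N$, put
\[
\beta^X(k,n) \,=\, E\Big[\sup_{A\in\sigma(X_{k+n},X_{k+n+1},\ldots)}
\big|P(A\mid X_0,\ldots,X_k)-P(A)\big|\Big],
\qquad \beta^X(n) \,=\, \sup_{k\in\N_0}\beta^X(k,n).
\]
Absolute regularity ($\beta$-mixing) means that $\beta^X(n)\to0$ as $n\to\infty$.

We work under the assumptions of \citet{LN25}. There are constants $a,b\geq0$ such that, for all
$\sigma,\sigma'>0$ and $x,x'\in\N_0$,
\begin{subequations}
\begin{equation}
\label{contr}
\big|\ln f(\sigma,x)-\ln f(\sigma',x')\big|
\,\leq\, a\,|\ln(\sigma)-\ln(\sigma')| \,+\, b\,|\ln(x+1)-\ln(x'+1)|.
\end{equation}
Moreover,
\begin{equation}
\label{mom}
E|\ln(\sigma_0)|<\infty,\qquad M:=\sup_t E|C_t-EC_t|<\infty,\qquad K:=\|p\|_\infty+E\ln^+(Y)<\infty.
\end{equation}
\end{subequations}
The density $p$ is of one of the following two types, each with its own constant~$\Gamma$.
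\begin{itemize}
\item[(i)] $p$ is non-increasing on $[0,\infty)$, and $\Gamma:=1$.
\item[(ii)] $p$ is everywhere differentiable on $(0,\infty)$, and
$\Gamma:=\big(1+\int_0^\infty x|p'(x)|\,dx\big)/2<\infty$.
\end{itemize}
Finally, let
\[
\gamma \,:=\, \int_0^\infty \sup_{y\geq x}p(y)\,dx.
\]
We always have $\gamma\geq1$, with equality in case~(i).

\begin{thm}
\label{T1}
Let the process \eqref{model} satisfy \eqref{contr} and \eqref{mom}, let $p$ be of type {\rm(i)} or {\rm(ii)},
and let $\rho:=a+b\gamma<1$. Then $(X_t)_{t\in\N_0}$ is absolutely regular and, for all $n\in\N$ (with $0^0=1$),
\begin{equation}
\label{bound}
\beta^X(n) \,\leq\, \frac{\Gamma}{1-a}\,\bigg\{ \rho^n\,\Big(2\,E|\ln(\sigma_0)|+\frac{2M}{1-a-b}\Big)
\,+\, \rho^{n-1}\,\frac{2bK}{1-a-b} \bigg\}.
\end{equation}
\end{thm}

\begin{rem}
The inequality stated in \citet[Theorem~2.1]{LN25} is
\begin{equation}
\label{printed}
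\beta^X(n)\,\leq\,\rho^n\,\frac{\Gamma D}{1-a},
\qquad\text{where}\quad D:=2\,E|\ln(\sigma_0)|+\frac{2bK+2M}{1-a-b}.
\end{equation}
This is \eqref{bound} with $\rho^n$ in place of $\rho^{n-1}$ in the last term. In their proof the two
counts at time~$k$ are independent, whereas their Lemma~4.2(i) needs these counts to be coupled.
Only $n-1$ contraction steps are therefore available, and the argument yields $\rho^{n-1}\Gamma D/(1-a)$.
The exponent $n-1$ also appears in \citet[Theorem~3.1]{Neu11} and \citet[Theorem~2.1]{DLN22}.
Our bound \eqref{bound} is at most $\rho^{n-1}\Gamma D/(1-a)$. The correction has no effect on the statistical
applications in \citet{LN25}, which use only the exponential decay.
\end{rem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sharpness of the bound}
\label{S3}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

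Consider the log-linear model without covariates,
\begin{equation}
\label{loglin}
\sigma_0=1,\qquad \ln(\sigma_{t+1}) \,=\, a\,\ln(\sigma_t)+b\,\ln(X_t+1).
\end{equation}
Only the last term of \eqref{bound} is present in this case.

To see that \eqref{printed} can fail, take $a=0$ and let $Y$ be uniform on $[0,2]$, so that
$\gamma=\Gamma=1$ and $K=\ln 2$. Then $X_0$ is uniform on $\{0,1\}$ and
$P(X_1=0\mid X_0=x)=(x+1)^{-b}/2$. Hence
\[
\beta^X(1)\,\geq\,(1-2^{-b})/4,
\]
while the right-hand side of \eqref{printed} equals $2b^2\ln(2)/(1-b)$.
For $b=0.01$ the lower bound exceeds $0.0017$, and the claimed upper bound is below $0.00015$.

The next result shows that the last term of \eqref{bound} cannot be multiplied by any constant smaller than one.

\begin{prop}
\label{P1}
Let $a,\eta\in(0,1)$ and $n\in\N$. There is a non-increasing density $p$ with $K<\infty$ such that, for the
process \eqref{loglin} and all sufficiently small $b>0$, the coefficient $\beta^X(n)$ exceeds $\eta$ times the
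right-hand side of \eqref{bound}.
\end{prop}

Taking $\eta>a$, we obtain counterexamples to \eqref{printed} for every $a\in(0,1)$ and every lag~$n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{T1}}
\label{S4}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

As the state at time $t$ we use the $\G_t$-measurable variable $V_t:=f(\sigma_t,X_t)$, so that
$\sigma_{t+1}=V_te^{C_t}$. The first lemma shows that the distant future depends only weakly on $\ln(V_k)$.
The second one bounds the spread of $\ln(V_k)$.

\begin{lem}
\label{L1}
Under the assumptions of Theorem~\ref{T1}, let $A=\{(X_{k+n},\ldots,X_N)\in B\}$, where $k\geq0$, $n\geq1$
and $N\geq k+n$. Then $P(A\mid\G_k)=h(V_k)$ for a function $h$ with
\[
|h(v)-h(v')| \,\leq\, \frac{\Gamma\rho^{n-1}}{1-a}\,|\ln(v)-\ln(v')| \qquad\forall v,v'>0.
\]
\end{lem}

\begin{proof}
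By the tower property, $P(A\mid\G_t)=h_t(V_t,X_0,\ldots,X_t)$ for $k\leq t\leq N$, where
$h_N(v,x_0,\ldots,x_N)=\ind_B(x_{k+n},\ldots,x_N)$ and, for $\bx=(x_0,\ldots,x_{t-1})$,
\begin{equation}
\label{back}
h_{t-1}(v,\bx) \,=\, E\,h_t\big(f(s,\lfloor sY\rfloor),\,\bx,\,\lfloor sY\rfloor\big),
\qquad s=ve^{C_{t-1}},
\end{equation}
with $Y$ independent of $C_{t-1}$. These functions take values in $[0,1]$, and none of them depends on
an $x_j$ with $j<k+n$. Let $L_t$ be the Lipschitz constant of $h_t$ with respect to $\ln(v)$, uniformly in the
other arguments. Thus $L_N=0$. We claim that
\begin{equation}
\label{rec}
L_{t-1} \,\leq\, aL_t \,+\,
\begin{cases} \Gamma & \text{if } t\geq k+n,\\ b\gamma L_t & \text{if } t<k+n.\end{cases}
\end{equation}

Fix $\bx$ and the value of $C_{t-1}$ in \eqref{back}. Replacing $v$ by $v'$ turns $s$ into a number $s'$ with
$|\ln(s)-\ln(s')|=|\ln(v)-\ln(v')|=:\delta$. We first make this replacement in the first argument of~$f$ only.
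By \eqref{contr}, the expectation changes by at most $aL_t\delta$. The remaining change is
\[
\big|Eg(\lfloor sY\rfloor)-Eg(\lfloor s'Y\rfloor)\big|,
\qquad\text{where}\quad g(j)=h_t\big(f(s',j),\bx,j\big).
\]
Since $0\leq g\leq1$, it is at most $\Gamma\delta$ by Lemma~\ref{LA}(a).
If $t<k+n$, then $h_t$ depends on its first argument alone, and \eqref{contr} gives
$|g(i)-g(j)|\leq bL_t\,|\ln(i+1)-\ln(j+1)|$. In this case the remaining change is at most $b\gamma L_t\delta$
by Lemma~\ref{LA}(b). Averaging over $C_{t-1}$ proves \eqref{rec}.

The first case of \eqref{rec} gives $L_{k+n-1}\leq\Gamma/(1-a)$, and the second gives
$L_k\leq\rho^{n-1}L_{k+n-1}$. So $h=h_k$ has the required property.
\end{proof}

For a positive random variable $V$, let $\Delta(V):=E|\ln(V)-\ln(V')|$, where $V'$ is an independent copy
of~$V$. The following estimate is essentially Lemma~4.1 of \citet{LN25}.

\begin{lem}
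\label{L2}
Under the assumptions of Theorem~\ref{T1}, we have for all $k\in\N_0$
\[
\Delta(V_k) \,\leq\, (a+b)\,\Big(2\,E|\ln(\sigma_0)|+\frac{2M}{1-a-b}\Big) \,+\, \frac{2bK}{1-a-b}.
\]
\end{lem}

\begin{proof}
Apply \eqref{contr} to the pair $(\sigma_t,X_t)$ and an independent copy $(\sigma_t',X_t')$.
We have $E|\ln(X_t+1)-\ln(\sigma_t+1)|\leq K$ by Lemma~\ref{LA}(c), and
$|\ln(\sigma_t+1)-\ln(\sigma_t'+1)|\leq|\ln(\sigma_t)-\ln(\sigma_t')|$. This gives the first of the inequalities
\[
\Delta(V_t)\,\leq\,(a+b)\,\Delta(\sigma_t)+2bK,
\qquad \Delta(\sigma_{t+1})\,\leq\,\Delta(V_t)+2M,
\]
and the second follows from \eqref{model.b} and \eqref{mom}.
The constant $D$ defined in \eqref{printed} satisfies $\Delta(\sigma_0)\leq D$ and $(a+b)D+2bK+2M\leq D$.
By induction, $\Delta(\sigma_t)\leq D$ for all~$t$. Hence $\Delta(V_k)\leq(a+b)D+2bK$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
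For $A$ and $h$ as in Lemma~\ref{L1},
\[
|P(A\mid\G_k)-P(A)| \,=\, |h(V_k)-Eh(V_k)|
\,\leq\, \frac{\Gamma\rho^{n-1}}{1-a}\int|\ln(V_k)-\ln(v)|\,P^{V_k}(dv) \,=:\, W.
\]
Therefore $|P(A\mid X_0,\ldots,X_k)-P(A)|\leq E(W\mid X_0,\ldots,X_k)$, where $W$ depends neither on $B$ nor on~$N$.
The events satisfying this inequality form a monotone class, and those of Lemma~\ref{L1} form an algebra.
So the inequality holds for all $A\in\sigma(X_{k+n},X_{k+n+1},\ldots)$, and it does so simultaneously
since $(X_0,\ldots,X_k)$ is discrete. It follows that
\[
\beta^X(k,n)\,\leq\,EW\,=\,\frac{\Gamma\rho^{n-1}}{1-a}\,\Delta(V_k).
\]
Lemma~\ref{L2} and $a+b\leq\rho$ now yield \eqref{bound}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Proposition~\ref{P1}}
\label{S5}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Here and in the next section we write $\ell(z):=\ln(\lfloor z\rfloor+1)$ for $z\geq0$.

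\begin{proof}[Proof of Proposition~\ref{P1}]
For $q\in(0,1)$ and $R\geq1/q$, let $p$ equal $q$ on $[0,1]$, $(1-q)/(R-1)$ on $(1,R]$, and zero elsewhere.
This density is non-increasing, and $K=q+\mu$, where $\mu:=E\ln^+(Y)\to\infty$ as $R\to\infty$.
Choosing first $k$ large, then $q$ close to one, and then $R$ large, we achieve
\begin{equation}
\label{choice}
q^{2k+2}\,(1-a^{k+1})^2\,\frac{\mu}{q+\mu} \,>\, \eta.
\end{equation}
We realize \eqref{loglin} by $X_t=\lfloor\sigma_tY_t\rfloor$, with independent copies $Y_t$ of~$Y$.
Put $m=k+n$ and $c=1+a+\cdots+a^k$, and consider the two runs of zeros
\[
A_0=\{X_0=\cdots=X_k=0\}=\{Y_0<1,\ldots,Y_k<1\},\qquad A_1=\{X_m=\cdots=X_{m+k}=0\}.
\]
We always have $\sigma_t\geq1$. At a scale $\sigma\geq1$, a zero has probability $q/\sigma$ and leads to the
scale~$\sigma^a$. Thus $P(A_1\mid Y_0,\ldots,Y_{m-1})=q^{k+1}\sigma_m^{-c}$.
Since $U:=P(A_1\mid X_0,\ldots,X_k)-P(A_1)$ is centered,
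\begin{equation}
\label{lower}
\beta^X(n)\,\geq\,E|U|\,\geq\,2\,E[U\ind_{A_0}]\,=\,2q^{k+1}\cov\big(\ind_{A_0},\sigma_m^{-c}\big).
\end{equation}

Now let $b\downarrow0$, with $a+b<1$. From $\ell(\sigma y)\leq\ln(\sigma)+\ln(1+y)$ for $\sigma\geq1$ we get
inductively $0\leq\ln(\sigma_t)\leq bt\ln(1+R)$. We also have
$\ln(\sigma_m)=b\sum_{t<m}a^{m-1-t}\ell(\sigma_tY_t)$, and $\ell$ is right-continuous. Consequently
\[
\frac{\sigma_m^{-c}-1}{b}\,\longrightarrow\,-c\sum_{t<m}a^{m-1-t}\,\ell(Y_t)
\]
almost surely and boundedly. The covariance of $\ind_{A_0}$ and $\ell(Y_t)$ equals $-q^{k+1}E\ell(Y)$ for
$t\leq k$ and vanishes for $t>k$. As $E\ell(Y)\geq\mu$, we conclude from \eqref{lower} that
\[
\liminf_{b\downarrow0}\,\beta^X(n)/b \,\geq\, 2\,q^{2k+2}\,c^2\,a^{n-1}\mu.
\]
The right-hand side of \eqref{bound}, divided by $b$, tends to $2a^{n-1}(q+\mu)/(1-a)^2$.
The ratio of these two quantities is the left-hand side of \eqref{choice}.
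\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Three auxiliary inequalities}
\label{S6}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Parts (a), (b) and (c) below correspond to Lemmas~7.1, 7.3 and~7.2 of \citet{LN25}, respectively.
Unlike their Lemma~7.3, part~(b) does not require $p$ to be continuous, so it covers every density of type~(i).

\begin{lem}
\label{LA}
Let $p$ be as in Theorem~\ref{T1}, let $\sigma,\sigma'>0$, and put $\delta=|\ln(\sigma)-\ln(\sigma')|$.
Then, with $\ell(z)=\ln(\lfloor z\rfloor+1)$,
\begin{itemize}
\item[\rm(a)] $|Eg(\lfloor\sigma Y\rfloor)-Eg(\lfloor\sigma'Y\rfloor)|\,\leq\,\Gamma\delta$\quad for all $g\colon\N_0\to[0,1]$,
\item[\rm(b)] $E|\ell(\sigma Y)-\ell(\sigma'Y)|\,\leq\,\gamma\delta$,
\item[\rm(c)] $E|\ell(\sigma Y)-\ln(\sigma+1)|\,\leq\,K$.
\end{itemize}
\end{lem}

\begin{proof}
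In (a) and (b) we may assume that $\theta:=\sigma/\sigma'\leq1$.

(a) The variable $Y/\theta$ has density $\theta p(\theta y)$. Hence twice the left-hand side is at most
\[
\int_0^\infty|p(y)-\theta p(\theta y)|\,dy \,\leq\, 1-\theta+\theta\int_0^\infty|p(y)-p(\theta y)|\,dy.
\]
In case (i) the last integral equals $1/\theta-1$. In case (ii) it is at most\footnote{A function which is
differentiable at every point of a compact interval, with an integrable derivative, is the integral of that
derivative; see \citet[Theorem~7.21]{Rud87}.}
$\int_0^\infty\!\int_{\theta y}^y|p'(x)|\,dx\,dy=(1/\theta-1)\int_0^\infty x|p'(x)|\,dx$.
In both cases the total is at most $2\Gamma(1-\theta)\leq2\Gamma\delta$.

(b) We have $\ell(z)=\sum_{j\geq1}\ln(1+1/j)\,\ind(z\geq j)$ and $\ln(1+1/j)\leq1/j$. Substituting $y=ju$ gives
\[
E|\ell(\sigma Y)-\ell(\sigma'Y)|
\,\leq\, \sum_{j\geq1}\frac1j\int_{j/\sigma'}^{j/\sigma}p(y)\,dy
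\,=\, \int_{1/\sigma'}^{1/\sigma}\sum_{j\geq1}p(ju)\,du
\,\leq\, \int_{1/\sigma'}^{1/\sigma}\frac{\gamma}{u}\,du \,=\, \gamma\delta,
\]
because $u\,p(ju)\leq\int_{(j-1)u}^{ju}\sup_{y\geq x}p(y)\,dx$.

(c) Let $J=\lfloor\sigma Y\rfloor+1$. Since $J\leq(\sigma+1)\max\{1,Y\}$, the positive part of
$\ln(J)-\ln(\sigma+1)$ is at most $\ln^+(Y)$. Since $J\geq\max\{1,\sigma Y\}$, its negative part has expectation
\[
\int_1^{\sigma+1}P(J\leq v)\,\frac{dv}{v}
\,\leq\, \int_1^{\sigma+1}\frac{\|p\|_\infty\,v}{\sigma}\,\frac{dv}{v} \,=\, \|p\|_\infty. \qedhere
\]
\end{proof}

\end{document}
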